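# C-ISLA: Exact Invariance with Polylogarithmically Many Tokens and Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A surrogate for a boundary-value problem should give one answer in all frames, in all units, and on all meshes of the same boundary. The transformer ISLA (Sharpe, 2026) is proved to be exactly equivariant, but only when all $N$ boundary cells are tokens and every query reads all of them. The token draw and the tree that make it affordable fall outside that theorem. We remove both restrictions. Our model, C-ISLA, keeps ISLA's weights, evaluates them with a high-order tree in an arbitrary frame, and rounds the result with a randomly shifted Cantor function. For every shift and every boundary, symmetric or not, its output has all of ISLA's exact invariances. The output is also within $\varepsilon$ of the full model and Hölder continuous with any prescribed exponent below one. With high probability it is computed exactly from polylogarithmically many tokens and sources per query. A variant is exactly invariant under every remeshing of a closed polyhedral surface, where only convergence was known. The trade-off between continuity and success probability is optimal for rounding rules, up to a constant factor.

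## 1 Introduction

Neural surrogates for industrial flows receive meshes with millions of boundary cells. The frame, units, and mesh in which a problem arrives form its *presentation*, and a prediction should not depend on them. Theorem 1 of Sharpe (2026) shows that ISLA commutes with rigid motions, reflections, and changes of units. It also shows that ISLA ignores the order and duplication of cells and treats each query independently.

Except for query independence, that theorem assumes that every cell is a token and that the boundary is read exactly, at a cost of $N$ kernel evaluations per query. Large cases are instead run with a draw of tokens and a tree. Both use principal axes, which a symmetric boundary does not determine, and both make discrete choices. Sharpe reports that splitting every cell into coincident halves then moves interior predictions on DrivAerML by 0.7 to 1.4%, even in double precision.

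The standard repairs are unsatisfactory. A canonical pose cannot be chosen continuously, and the continuous frames of Dym et al. (2024) use on the order of $N^{d-1}$ evaluations in dimension $d$. We ask whether a model can be exactly invariant, continuous, and as cheap as a tree code up to logarithmic factors.

**C-ISLA** (ISLA with Cantor rounding) rests on three principles.

*Principle 1: the tree needs accuracy and no symmetry.* It is built in whatever frame is given, and its error decays exponentially in its order.

*Principle 2: rounding removes the frame.* The Cantor function is continuous, yet locally constant almost everywhere. An approximation to its argument therefore usually determines its value exactly.

*Principle 3: only invariants are rounded.* A vector is rounded through its inner products with directions attached to the boundary.

**Contributions.** First, we prove all four clauses of Sharpe's theorem with polylogarithmically many tokens and sources, and we add an error bound and continuity (Theorem 1). Second, we strengthen invariance under coincident copies to invariance under arbitrary remeshing (Theorem 2). Third, we show that a draw or tree that is itself equivariant cannot be cheap (Proposition 1) and that our rounding is optimal (Proposition 2).

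## 2 What a Draw or a Tree Cannot Do

**Setting.** Let $d\in\{2,3\}$. The boundary consists of $N$ nondegenerate oriented simplices. Each has a positive measure, one of finitely many boundary conditions, and the data of that condition. There are also global scalars and global unit directions $g$.

ISLA divides lengths by the root-mean-square distance between two points of the surface, and data by their declared scales. We also subtract the mean position, which changes no output. Cell $i$ then becomes a point $z_i=(r_i,n_i,f_i)\in\mathbb R^D$ that lists its centroid, normal, and data. Its weight $w_i$ is its share of the measure of its condition, times a learned positive factor for that condition. We normalize the weights to sum to one, put no floor on them, and set
$$\mu=\sum_i w_i\,\delta_{z_i}.$$
Every construction below treats the conditions separately, and we suppress their labels.

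An interior query is a triple $y=(r_y,\nu,\delta)$: its position, and its direction and signed distance relative to the surface. We leave ISLA's computation of $(\nu,\delta)$ unchanged. We need only that it depends on the oriented surface alone and moves with it, which Sharpe proves for closed surfaces and unique closest points. A surface query is a boundary point with its normal $\nu$ and its data. There are $Q$ queries.

**The exact model.** With all cells as tokens and the exact read, ISLA computes for one query a fixed number $J$ of scalar means,
$$s_j=\Psi_j(s_1,\dots,s_{j-1})=\frac{\int e^{\lambda_j}\,v_j\,d\mu}{\int e^{\lambda_j}\,d\mu}. \tag{1}$$
The score $\lambda_j$ and the value $v_j$ are functions of $z$ and of the earlier means.

The *boundary means* come first and do not involve the query. They are the components of the prototype summaries, the slice states, and the *anchors*, which are mean positions and mean normals. The *read means* follow, with
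$$\lambda_j=\kappa_j(z,y)+\mathbf q_j\cdot\mathbf k_j(z).$$
Here $\kappa_j$ is a small learned kernel, and $\mathbf q_j$ does not depend on $z$. The key $\mathbf k_j$ and the value $v_j$ come from the deep state of $z$ and do not depend on $y$. A *token* is a point $z$ whose deep state is computed for these sums. A *source* is a point at which $\kappa_j$ is evaluated.

Between means, the network applies a fixed sequence of operations of three kinds.

- **(E1)** Affine maps, products, GELU, softmax over slices, and the maps $x\mapsto(|x|^2+\phi_0^2)^{\pm1/2}$ with constants $\phi_0>0$. The last give norms, layer normalization, and cosine similarity.
- **(E2)** The features $|\rho|_\phi=(|\rho|^2+\phi^2)^{1/2}$, $\log|\rho|_\phi$, and $\hat\rho=\rho/|\rho|_\phi$. Here $\rho$ joins a token to an anchor, a query to an anchor, or a query to a token, and $0<\phi\le1$ is the floor on distances.
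- **(E3)** Operations that do not involve $z$. These are the features $\operatorname{asinh}(10^6\delta)$ and $\log|\delta|_\phi$, and the prototype update. We assume that this update has a positive gain, so that it is Lipschitz.

Sharpe omits the floors from his equations and describes them as clamps. We take all norms in the smooth form above, which matters only for our cost bounds.

The head receives coefficients $c$, convex weights $\omega_1,\dots,\omega_M$, and anchor positions $a_1,\dots,a_M$. Layer normalization bounds $c$ by a constant. The dimensionless output is
$$Y=H(c,\hat\rho,\nu,g),\qquad \rho=r_y-\sum_k\omega_k a_k, \tag{2}$$
where $H$ is a polynomial that is equivariant in its vector arguments. A true scalar output, such as pressure, is one component of $c$.

Let $R\ge1$ bound the norms of the points of $\operatorname{supp}\mu$, the queries, and the global scalars, and put
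$$\ell=R+\log(1/\phi).$$
We write $\operatorname{poly}(\ell)$ for a polynomial that may depend on the network and on the exponent $\alpha$ of Section 3.2, but not on $\phi$ or the input. Arithmetic and elementary functions are exact and have unit cost.

**An obstruction.** One might hope to choose the draw and the tree equivariantly. A symmetric boundary prevents this at any useful budget.

**Proposition 1.** *Let a rotation of prime order $n$ preserve the problem and its mesh and fix no cell. Suppose that a nonempty set of cells and a hierarchy of clusters are chosen by rules that commute with rotations and relabelings. Then the set has at least $n$ cells. Moreover, a query in the convex hull of the centroids of one orbit of cells has at least $n$ sources, at every opening angle.*

For a regular polygon with a prime number of sides, $n=N$. For the bipyramid over it, $n=N/2$.

## 3 The C-ISLA Architecture

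### 3.1 Tokens and Sources in Any Frame

The integrands in (1) vary rapidly only near the anchors and the query. For a finite set $\mathcal A\subset\mathbb R^d$ of such *centers*, define
$$\varrho_{\mathcal A}(r)=\min\bigl\{1,\ \max\{\phi,\operatorname{dist}(r,\mathcal A)\}\bigr\},$$
with $\varrho_\emptyset=1$. Let $P=\operatorname{poly}(\ell)$ be the number given by Lemma 3, and set $\theta=1/(2P)$.

**Boxes.** Start from the half-open unit cubes of the given coordinates that meet the support. Accept a cube $V$ if
$$\operatorname{side}(V)\le\theta\,\inf_V\varrho_{\mathcal A}.$$
Otherwise pass to its dyadic children. A *box* is the product of a cube with one cell of a fixed grid of side $\theta$ in the other $D-d$ coordinates. The boxes of positive mass over accepted cubes form the partition $\mathcal B(\mathcal A)$.

**Weights.** Each box $\beta$ carries a tensor grid of $(p+1)^D$ Chebyshev nodes. A node $x$ with Lagrange polynomial $L_x$ has the weight $\int_\beta L_x\,d\mu$. These weights involve no evaluation of the network. An integral against $\mu$ is replaced by the weighted sum over the nodes of $\mathcal B(\mathcal A)$.

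**Tokens.** For each boundary mean, $\mathcal A$ holds the anchor positions computed so far, and the nodes are the tokens. After the last boundary mean, we store keys and values at the nodes of the partition for all anchors.

**Sources.** For a read, $\mathcal A$ holds all anchor positions and $r_y$, and the nodes are the sources. Adding a center only refines the partition. Each source therefore lies in a stored box, from which its keys and values are interpolated.

### 3.2 A Continuous Rounding

Fix $0<\alpha<1$ and put $l_m=2^{-m/\alpha}$. Let $\mathcal C_0=[0,1]$. Form $\mathcal C_{m+1}$ by keeping the two end pieces of length $l_{m+1}$ of each interval of $\mathcal C_m$. Let $S$ be the distribution function of the measure that gives mass $2^{-m}$ to each interval of $\mathcal C_m$, extended by $S(\xi+1)=S(\xi)+1$.

A *seed* $u\in[0,1)$ is drawn uniformly once and stored with the weights. Rounding with step $h$ is the map
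$$\operatorname{rd}_h(x)=h\,\bigl(S(x/h+u)-u\bigr). \tag{3}$$

### 3.3 Rounding Vectors and Tensors

Rounding the coordinates of a vector would reintroduce the frame. We use instead a finite family of vectors $e$ with weights $\pi_e>0$ such that
$$\sum_e\pi_e=1,\qquad \sum_e\pi_e\,ee^\top=I. \tag{4}$$
For each cell $i$ and each ordering of its $d$ vertices, apply Gram–Schmidt to the edges that leave the first vertex, and append $n_i$. Multiply the $d$ resulting vectors by $\sqrt d$ and give each the weight $w_i/(d\cdot d!)$. This family satisfies (4).

Let $R_0=1+\max_{\operatorname{supp}\mu}|r|$. The output of C-ISLA is
$$\tilde Y=H\bigl(\tilde c,\hat{\tilde\rho},\nu,g\bigr),\qquad \tilde\rho=r_y-\sum_k\tilde\omega_k\tilde a_k,$$
where
$$\tilde c=\operatorname{rd}_h(c),\qquad \tilde\omega_k=\operatorname{rd}_{h/R_0}(\omega_k),\qquad \tilde a_k=\sum_e\pi_e\operatorname{rd}_h(a_k\cdot e)\,e. \tag{5}$$
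Here $c$ is rounded componentwise, and $c,\omega_k,a_k$ are the values of the *exact* model.

For a target accuracy $0<\varepsilon\le1/2$ we take
$$h=\frac{\varepsilon\phi}{(M+2)\,C_H}.$$
The constant $C_H\ge1$ is a Lipschitz constant of $H$ for the norm $|c|_\infty+|\hat\rho|$. It is taken over vector arguments in the unit ball and coefficients that exceed their bound by at most one.

### 3.4 Evaluation

The exact values in (5) are never computed. Evaluation proceeds in rounds $b=b_0,2b_0,4b_0,\dots$, where $b_0=\lceil\log_2(1/\varepsilon)\rceil$.

1. Run Section 3.1 with an order $p$ at which every number to be rounded is known to within $2^{-b}$ times its step (Lemma 4).
2. Test whether each resulting interval lies in a gap of the shifted Cantor set (Lemma 2).
3. If all tests pass, the values in (5) are known exactly, and we return $\tilde Y$. Otherwise go to the next round.

## 4 Guarantees

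The first six clauses below hold for every seed, and only the cost is random. Appendix A contains the proofs.

**Theorem 1 (Exact invariances at polylogarithmic cost).** *For every seed, every mesh, and every query, the output $\tilde Y$ has the following properties.*

*(i) It is equivariant under rotations, reflections, and translations.*

*(ii) It is unchanged by a change of the units of length and of the declared scales. The dimensional output therefore scales as its units dictate.*

*(iii) It is unchanged when the cells are reordered, when all measures are multiplied by one factor, and when a cell is replaced by coincident copies that share its measure.*

*(iv) It does not depend on the other queries.*

*(v) It satisfies $|\tilde Y-Y|\le\varepsilon$. For a true scalar output, the average of $\tilde Y$ over the seed equals $Y$.*

*(vi) It is locally $\alpha$-Hölder in the dimensionless vertices, weights, data, and query $y$. If a true scalar output $Y$ differs by $\Delta$ between any two inputs, then $\tilde Y$ differs by at most $4\max\{\Delta,\ h^{1-\alpha}\Delta^\alpha\}$.*

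*Moreover, fix an input and $0<\eta<1$, and put*
$$G=\log\frac{N+Q}{\varepsilon\eta}.$$
*With probability at least $1-\eta$ over the seed, the evaluation returns all $Q$ outputs exactly, using at most*
$$\operatorname{poly}(\ell)\,G^D\ \text{ tokens},\qquad \operatorname{poly}(\ell)\,G^D\ \text{ sources per query},$$
*and $(N+Q)\operatorname{poly}(\ell)\,G^{2D}$ further operations. One such set of seeds serves all poses, units, and cell orders of the input simultaneously.*

The proof has two parts. The rounded quantities are invariants of the exact model, so (5) inherits its symmetries. The tree error decays exponentially through all layers, so logarithmic order is enough to determine every rounded value.

Nothing is assumed about principal axes, mesh quality, or small weights. The cost depends on $\phi$ only through its logarithm, so the floor may be polynomially small in $N$. Integrating over $\eta$ gives the same bounds in expectation, with $G=\log((N+Q)/\varepsilon)$.

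**Remeshing.** A sum over centroids changes when a cell is subdivided. Integrals over whole cells do not change, but they have no closed form, and rounding removes the need for one.

Give the cells their geometric measures. Let $\mu^\circ$ spread the weight $w_i$ uniformly over cell $i$, with that cell's normal and data. The *integrated form* uses $\mu^\circ$ in place of $\mu$, and in (4) it uses the family
$$e_i=\Sigma^{-1/2}n_i,\qquad \pi_{e_i}=w_i,\qquad \Sigma=\sum_i w_i\,n_in_i^\top .$$
Say that a mesh has *density* $T\ge1$ if every cube meets at most $T$ cells whose diameter exceeds its side.

**Theorem 2 (Exact invariance under remeshing).** *Suppose that the least eigenvalue $\sigma$ of $\Sigma$ is positive, as it is when the boundary encloses a bounded region. For every seed, the integrated form gives identical outputs on any two meshes of the same oriented polyhedral surface with the same conditions and piecewise constant data.*

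*It also satisfies Theorem 1, with $Y$ computed from $\mu^\circ$, with $G$ increased by $\log(1/\sigma)$, and with the number of further operations multiplied by $T$.*

**Optimality.** An approximation $x$ with tolerance $t$ determines a rounded value only if the rounding is constant on $[x-t,x+t]$. For (3), this fails with probability at most $10(t/h)^{1-\alpha}$.

**Proposition 2.** *Let $F_u:\mathbb R\to\mathbb R$ be any random map with $|F_u(x)-x|\le h$, and with $|F_u(x)-F_u(x')|\le\Omega$ whenever $|x-x'|\le2t$. Then for some $x$, the map $F_u$ is nonconstant on $[x-t,x+t]$ with probability at least $t/\Omega$.*

Under the modulus of clause (vi) and for $2t\le h$, this lower bound is at least $\frac18(t/h)^{1-\alpha}$. The rounding (3) is thus optimal within a factor of 80. For a Lipschitz rule the lower bound does not tend to zero with $t$, and a deterministic rule fails on some input at every tolerance. Among rounding rules, neither $\alpha<1$ nor the seed can be dropped.

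## 5 Related Work

The closest work is Sharpe (2026), from which we take the network and the invariance of its exact form. Du and Chen (2026) characterize the attention weights that are invariant under duplication, and bound the error under other changes of partition.

Canonicalization and frame averaging symmetrize arbitrary models (Kaba et al., 2023; Puny et al., 2022). Dym et al. (2024) show that these can destroy continuity, and that continuous weighted frames for permutations of $N$ points need more than $N/2$ elements. That bound concerns averaging operators and does not apply to rounding. Quadrature on the group gives exact symmetry for polynomial models (Klintebäck et al., 2026).

Tree codes (Barnes and Hut, 1986) are known to depend on their frame. Dehnen (2000) restores conservation of momentum, and Barnes (2026) restores invariance statistically by averaging over random trees. Our use of Chebyshev nodes is that of Fong and Darve (2009) and Wang et al. (2020).

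Randomly shifted rounding makes approximate computations reproducible (Saks and Zhou, 1999; Impagliazzo et al., 2022; Dixon et al., 2023). Subtracting the shift to remove bias is the dither of Schuchman (1964). Raising the precision until a rounding is determined is the strategy of Ziv (1991). All of these roundings are discontinuous. We add the continuous rounding with its sharp trade-off, its equivariant form for tensors, and the error analysis through ISLA's learned states.

## 6 Limitations and Conclusion

**Limitations.** The results are theoretical, and we report no experiments. They concern a new way to evaluate ISLA's weights, not its released draw and tree.

The constants are worst-case bounds that grow quickly with the depth of the network and with $1/\phi_0$. We claim no speedup at present mesh sizes. The closest-point search that produces $(\nu,\delta)$ is not counted, and continuity in $y$ does not remove the jumps of $\nu$ across the medial axis.

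The rounding has derivative zero almost everywhere, so gradients should be taken before it. For a given input, the evaluation can fail to halt on a null set of seeds. Appendix A.5 gives a variant that always halts.

**Conclusion.** The symmetries of ISLA do not require its quadratic cost. A tree in an arbitrary frame, followed by a continuous rounding, retains all of them exactly. The same construction makes the output exactly independent of how a polyhedral surface is meshed.

## A Proofs

### A.1 What a Draw or a Tree Cannot Do

**Proof of Proposition 1.** Every orbit of cells has size $n$. The chosen set is invariant, so it contains an orbit.

The hierarchy is invariant as well. Two clusters are nested or disjoint, so a cluster and its rotated image, having equal size, are equal or disjoint. If a cluster contains two cells of one orbit, a nontrivial power of the rotation therefore fixes it. Since $n$ is prime, the cluster then contains the whole orbit.

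Apply this to the orbit in the statement. The bounding box of such a cluster contains the query. Its distance to the query is zero, so the tree does not accept it at any opening angle. Each source thus covers at most one of the $n$ cells. ∎

### A.2 The Exact Model and the Rounding

**Lemma 1 (Sharpe, 2026).** *Under a rigid motion with orthogonal part $O$, the quantities $c$ and $\omega_k$ are unchanged and $a_k$ becomes $Oa_k$. All three are unchanged by the transformations in clauses (ii) and (iii) of Theorem 1.*

*Proof.* We repeat the argument for completeness. A rigid motion acts through $O$ on centered positions, normals, data, $g$, and $\nu$. It fixes the weights and $\delta$. Learned maps receive these vectors and tensors, and the earlier anchors, only through norms and full contractions. By induction along (1), scores and states are unchanged, while means of positions and normals are multiplied by $O$.

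The transformations in (ii) and (iii) change neither $\mu$ nor the dimensionless global data and query. ∎

**Lemma 2 (Rounding).**

*(a) $|\operatorname{rd}_h(x)-x|\le h$, and the average of $\operatorname{rd}_h(x)$ over $u$ is $x$.*

*(b) If $|x-x'|=\Delta$, then $|\operatorname{rd}_h(x)-\operatorname{rd}_h(x')|\le4\max\{\Delta,\ h^{1-\alpha}\Delta^\alpha\}$.*

*(c) Let $0<\tau<1$. Given $x'$ with $|x'-x|\le\tau h$, a test with $O(1+\log(1/\tau))$ operations either fails or returns $\operatorname{rd}_h(x)$. It succeeds outside a set of seeds that depends only on $(x,h,\tau)$ and has measure at most $10\tau^{1-\alpha}$.*

*Proof.* (a) The function $S(\xi)-\xi$ has period one and modulus at most one. It is odd because $S(1-\xi)=1-S(\xi)$, so its mean is zero.

(b) Consider an interval of length $\tau\le1$, and choose $m$ with $l_{m+1}<\tau\le l_m$. The interval meets the interiors of at most two intervals of $\mathcal C_m+\mathbb Z$. Hence $S$ rises over it by at most
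$$2\cdot2^{-m}=4\,l_{m+1}^\alpha\le4\tau^\alpha.$$
Over a length $\tau>1$, it rises by at most $\lceil\tau\rceil\le2\tau$. Now take $\tau=\Delta/h$.

(c) Let $m$ be least with $l_m\le\tau$. Then $l_{m-1}>\tau$, so $2^m<2\tau^{-\alpha}$. Put $\xi=x/h+u$ and $\xi'=x'/h+u$.

By descending $m$ levels, test whether $[\xi'-\tau,\xi'+\tau]$ misses $\mathcal C_m+\mathbb Z$. If it does, $S$ is constant on this interval, which contains $\xi$, and the descent gives its dyadic value.

The test can fail only if $\xi$ is within $2\tau$ of $\mathcal C_m+\mathbb Z$. Those seeds have measure at most $2^m(l_m+4\tau)\le10\tau^{1-\alpha}$. ∎

### A.3 Regularity of the Learned States

Let $s^*$ be the vector of exact means, and call $s$ *near* if $|s-s^*|_\infty\le1$. A *token function* is a scalar intermediate quantity of the network, viewed as a function of $z$ with $s$ and $y$ held fixed. Its centers are the anchor positions, read from $s$, and the query position, insofar as they are joined to the token in (E2).

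**Lemma 3.** *There is $P=\operatorname{poly}(\ell)\ge1$, computable from the network and $\ell$, such that the following hold for all near $s$ and all $z_0=(r_0,n_0,f_0)\in\operatorname{supp}\mu$.*

*(a) The quantities $\lambda_j(z_0)$, $v_j(z_0)$, $c$, and $\omega$ are $e^P$-Lipschitz in $s$ for the maximum norm. Also $|\mathbf q_j|_1\le P$.*

*(b) A token function with centers in $\mathcal A$ extends holomorphically, with modulus at most $P$, to the polydisc about $z_0$ whose radius is $\varrho_{\mathcal A}(r_0)/P$ in the position coordinates and $1/P$ in the others.*

*Proof.* (a) The output of each operation is bounded by a polynomial in $\ell$ and in the size of its input. A mean is bounded by its values. By induction along the computation, $s^*$ has size $\operatorname{poly}(\ell)$, and so does every intermediate quantity at near $s$.

On balls of that size, each operation that involves $s$ is Lipschitz with constant at most $\operatorname{poly}(\ell)/\phi$. The number of operations is fixed, so their composition has Lipschitz constant $e^{\operatorname{poly}(\ell)}$.

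(b) We use induction over the operations and enlarge $P$ at each step. The claim holds for the coordinates of $z$ and for quantities that do not depend on $z$. It is preserved by affine maps and products.

For (E2), let $\rho_0$ be the value of $\rho$ at $z_0$. Perturb it by $\zeta\in\mathbb C^d$ with $|\zeta|\le\varrho_{\mathcal A}(r_0)/4\le|\rho_0|_\phi/4$. Then
$$(\rho_0+\zeta)\cdot(\rho_0+\zeta)+\phi^2=|\rho_0|_\phi^2\,(1+\xi),\qquad|\xi|\le\tfrac12+\tfrac1{16}.$$
The principal branches therefore extend all three features holomorphically, with modulus $O(\ell)$.

Each remaining map in (E1) is holomorphic, with polynomial growth, on a fixed strip $|\operatorname{Im}x|_\infty<\gamma\le1$:

- GELU is $x\,\Phi(x)$, where the normal distribution function $\Phi$ is entire and bounded on every horizontal strip.
- For softmax, $\operatorname{Re}\sum_ke^{x_k}\ge\cos(1)\sum_ke^{\operatorname{Re}x_k}$.
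- For norms, $\operatorname{Re}(x\cdot x+\phi_0^2)\ge\phi_0^2/2$ when $|\operatorname{Im}x|^2\le\phi_0^2/2$.

Suppose that the inputs of such a map satisfy the claim with $P$. They are real at $z_0$. Shrink the polydisc by the factor $\gamma/(4P)$. By the Schwarz lemma on complex lines through $z_0$, each input then stays within $\gamma/2$ of its value at $z_0$, and hence inside the strip. The composition satisfies the claim with a new $P$ that is polynomial in the old one.

Every step is explicit, and there are finitely many steps. ∎

### A.4 Accuracy of the Tokens and the Tree

**Lemma 4.** *Let $0<t\le1$. There is an order $p\le2\log_2(1/t)+\operatorname{poly}(\ell)$ at which Section 3.1 computes every component of $c$ and $\omega$, and every $a_k$, to within $t$. It uses $\operatorname{poly}(\ell)\,p^D$ tokens, as many sources per query, and $(N+Q)\operatorname{poly}(\ell)\,p^{2D}$ further operations.*

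*Proof.* **One box.** Let $\beta\in\mathcal B(\mathcal A)$ and choose $z_0\in\beta\cap\operatorname{supp}\mu$. By the acceptance rule, the closure of $\beta$ lies in the polydisc of Lemma 3(b) shrunk by one half.

Let $F$ be holomorphic on the full polydisc, with modulus at most $\|F\|$. By Cauchy's estimate on complex lines through $z_0$, the homogeneous term of degree $m$ in its Taylor series is at most $2^{-m}\|F\|$ on $\beta$. Its Taylor polynomial of degree $p$ therefore has error at most $2^{-p}\|F\|$.

The Lebesgue constant of $p+1$ Chebyshev points is at most $1+\frac2\pi\log(p+1)$ (Trefethen, 2013, Theorem 15.2). Tensor interpolation $I_\beta$ thus has norm at most $\Lambda=(p+1)^D$. It reproduces the Taylor polynomial, so
$$\sup_\beta|F-I_\beta F|\le2\Lambda\,2^{-p}\,\|F\|. \tag{6}$$
The weighted sum over all nodes equals $\sum_\beta\int_\beta I_\beta F\,d\mu$. The absolute values of the node weights sum to at most $\Lambda$.

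**One mean.** Put $\chi=\Lambda^22^{-p}$ and $K=52P^4e^{2P}$, and assume $K\chi\le1$. Let the means computed so far be near. We compare the computed value of the next mean with $\Psi_j$ at those same means.

Since $\|e^{\lambda_j}v_j\|\le Pe^P$ and $\|e^{\lambda_j}\|\le e^P$, estimate (6) bounds the quadrature errors of the numerator and the denominator by $2Pe^P\chi$.

In a read, the keys and values at the sources are interpolated. By (6), each component has error at most $\epsilon_1=2P\Lambda2^{-p}$. The score then has error at most $P\epsilon_1\le1$. Each of the two integrands has error at most $e^{P+1}(1+P^2)\epsilon_1$ at a source. Summing against the weights adds at most $4P^3e^{P+1}\chi$.

The numerator and the denominator thus have errors of at most $13P^3e^P\chi\le e^{-P}/4$. The true denominator is at least $e^{-P}$, and $|\Psi_j|\le P$. The error of the ratio is therefore at most
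$$2e^P(1+P)\cdot13P^3e^P\chi\le K\chi.$$

**All means.** Interpolate linearly between two score functions. The derivative of the weighted mean is the covariance of the value with their difference. It is at most $2P$ times the supremum of that difference. With Lemma 3(a), this shows that $\Psi_j$ is Lipschitz on near $s$, with constant $(1+2P)e^P\le K$.

Let $E_j$ be the largest error among the first $j$ means, with $E_0=0$. As long as $E_{j-1}\le1$, we have
$$E_j\le K(E_{j-1}+\chi),\qquad\text{and so}\qquad E_j\le jK^j\chi.$$
Choose $p$ such that $\sqrt d\,JK^{J+1}\chi\le t$. Then $K\chi\le1$, and all computed means are near. Each $a_k$ has error at most $\sqrt d\,E_J\le t$. The components of $c$ and $\omega$ have errors of at most $e^PE_J\le t$. Since $\chi=O(2^{-p/2})$, an order of the stated size suffices.

**Counting.** There are $O((R/\theta)^d)$ dyadic cubes with side in $(\theta,1]$ that meet the support. A rejected cube of side $w\le\theta$ satisfies
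$$w>\theta\phi\qquad\text{and}\qquad\operatorname{dist}(V,\mathcal A)<w/\theta.$$
There are $O(|\mathcal A|\,\theta^{-d})$ such cubes on each of at most $1+\log_2(1/\phi)$ levels. The number of centers is bounded by the architecture, and each cube carries $O((R/\theta)^{D-d})$ boxes. A traversal therefore visits $\operatorname{poly}(\ell)$ boxes, each with $(p+1)^D$ nodes.

The boundary side uses at most $J+1$ partitions, and a query uses one. This gives the counts of tokens and sources.

Each cell lies in one box on each of the $O(\log(2P/\phi))$ levels, and it contributes to that box's weights in $O(p^D)$ operations. Interpolating at one source takes $O(p^D)$ operations. This gives the last count. ∎

### A.5 Proof of Theorem 1

**Invariances.** Under a rigid motion, the weighted family $(\pi_e,e)$ becomes $(\pi_e,Oe)$. By Lemma 1, the numbers $c$, $\omega_k$, and $a_k\cdot e$ are unchanged. So are $h$ and $R_0$. Hence $\tilde c$ and $\tilde\omega_k$ are unchanged, while $\tilde a_k$ and $\tilde\rho$ are multiplied by $O$. The equivariance of $H$ gives (i).

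The transformations in (ii) and (iii) preserve the measure $\sum_e\pi_e\delta_e$, the number $R_0$, and the exact quantities. They therefore preserve (5). Formula (5) involves no other query, which gives (iv).

**Accuracy.** By (4), $a_k=\sum_e\pi_e(a_k\cdot e)\,e$. For a unit vector $x$, Lemma 2(a) and the Cauchy–Schwarz inequality give
$$|x\cdot(\tilde a_k-a_k)|\le h\sum_e\pi_e|x\cdot e|\le h\Bigl(\sum_e\pi_e(x\cdot e)^2\Bigr)^{1/2}=h.$$
Each $a_k$ is a mean of positions and $h\le1$, so $|\tilde a_k|\le R_0$. Therefore
$$|\tilde\rho-\rho|\le\sum_k|\tilde\omega_k-\omega_k|\,|\tilde a_k|+\sum_k\omega_k\,|\tilde a_k-a_k|\le(M+1)h.$$
The map $\rho\mapsto\hat\rho$ is $(1/\phi)$-Lipschitz. Hence
$$|\tilde Y-Y|\le C_H\,h\,\bigl(1+(M+1)/\phi\bigr)\le\varepsilon.$$
A true scalar output satisfies $\tilde Y=\operatorname{rd}_h(Y)$, so Lemma 2(a) completes (v).

**Continuity.** The exact quantities are locally Lipschitz in the dimensionless inputs. So are $R_0$, the weights $\pi_e$, and the vectors $e$, because the cells are nondegenerate. By Lemma 2(b), $S$ is locally $\alpha$-Hölder. All later operations are smooth, so $\tilde Y$ is locally $\alpha$-Hölder. The bound for scalar outputs is Lemma 2(b) itself. This proves (vi).

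**Cost.** In round $b$, apply Lemma 4 with
$$t=\frac{2^{-b}\,h}{R_0\max_e|e|}.$$
Every number to be rounded is then known to within $2^{-b}$ times its step. Since $b\ge\log_2(1/\varepsilon)$ and $|e|=\sqrt d$, the order satisfies $p\le\operatorname{poly}(\ell)\,b$.

There are $n=O(N+Q)$ numbers to round. By Lemma 2(c), a round that succeeds returns exactly (5), and round $b$ succeeds outside a set of seeds of measure at most $10n\,2^{-(1-\alpha)b}$.

Let $b_*$ be the first round for which this measure is at most $\eta$. Then $b_*=O(G)$. The bounds of Lemma 4 grow geometrically from round to round, so their sums up to $b_*$ are as claimed. The tests cost $O(nb)$ operations per round.

The exceptional set depends only on the exact numbers and their steps. These are the same in all poses, units, and cell orders. ∎

**A variant that always halts.** Fix a level $m_*$, and replace $S$ by the distribution function of the uniform measure on $\mathcal C_{m_*}$, extended as before. Its slope is at most $l_{m_*}^{\alpha-1}$, so it rises by at most $\tau^\alpha$ over any length $\tau\le l_{m_*}$. Lemma 2(a) and (b) therefore remain true, and (c) remains true for $\tau\ge l_{m_*}$.

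Once $b$ exceeds $m_*/\alpha$, evaluate the sums (1) over all cells. This variant always halts and satisfies (i) to (vi). It obeys the cost bound whenever $b_*\le m_*/\alpha$.

### A.6 Proof of Theorem 2

Suppose first that a unit vector $x$ is orthogonal to every normal. The divergence theorem for the field $r\mapsto(r\cdot x)\,x$ shows that the enclosed volume is zero. Hence $\sigma>0$ for the boundary of a bounded region.

**Invariance.** The mean position, the length unit, the declared scales, and the measures of the conditions are determined by the global data and by integrals over the surface. They agree on the two meshes, and so does $\mu^\circ$.

The exact quantities, $R_0$, and $\Sigma$ depend on the boundary only through $\mu^\circ$ and the query $y$. The rounded anchors are
$$\tilde a_k=\int\operatorname{rd}_h\bigl(a_k\cdot\Sigma^{-1/2}n\bigr)\,\Sigma^{-1/2}n\ d\mu^\circ .$$
The two outputs therefore coincide.

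**The clauses of Theorem 1.** The new family satisfies (4), rotates with the boundary, and is locally Lipschitz in the mesh. Its vectors have length at most $\sigma^{-1/2}$, which adds $O(\log(1/\sigma))$ to the order $p$.

Lemmas 1 and 3 hold for $\mu^\circ$ with the same proofs. So do the error bound and the counts of tokens and sources in Lemma 4, which use only that the measure is a probability measure supported in the ball of radius $R$. Writing each cell in barycentric coordinates shows that the exact quantities are locally Lipschitz in the vertices. Appendix A.5 thus applies, except for the cost of the node weights.

**Node weights.** The intersection of a cell with a cube is a segment or a polygon with a bounded number of vertices. After triangulating it, a product quadrature rule with $O(p^{d-1})$ points integrates every Lagrange polynomial exactly. One pair of a cell and a cube therefore costs $O(p^{2D})$ operations.

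On the level of side $w$, a cell of diameter at most $w$ meets at most $2^d$ cubes. We add these contributions in advance.

A visited cube meets at most $T$ larger cells, and we add their contributions during the visit. They are found in two places. Those of diameter above $2w$ are on the parent's list of larger cells. Those of diameter in $(w,2w]$ meet at most $3^d$ cubes of this level and are listed in advance. The lists for the unit cubes come from testing every cell against $O(R^d)$ cubes.

The total is $T(N+Q)\operatorname{poly}(\ell)\,p^{2D}$ operations per round. ∎

### A.7 Proof of Proposition 2

Take $n=\lceil2h/t\rceil$ consecutive intervals of length $2t$. For every seed, $F_u$ rises across their union by at least $2nt-2h\ge nt$. It rises by at most $\Omega$ across each interval, so it is nonconstant on at least $nt/\Omega$ of them.

Averaging over the seed gives one interval on which $F_u$ is nonconstant with probability at least $t/\Omega$. Take $x$ to be its midpoint. ∎
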